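# Shift-Register Roadmaps: A Dimension-Free Representation of Fixed-Step Monte Carlo Kinetics in Torsion Space

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic Roadmap Simulation (SRS) obtains kinetic properties of a molecule from a Markov chain on randomly sampled conformations. Its authors left open how to sample when the molecule has many degrees of freedom. We study this question for Metropolis Monte Carlo (MC) simulation on $d$ torsion angles, with a Gaussian step of size $\delta$ in every angle, over a horizon of $T$ steps. Without looking at the energy, we construct a random directed roadmap with $\exp(O(\delta^{-4}\log^2(T/\delta\varepsilon)))$ nodes, whatever $d$ is. For each energy function, however rugged, and at each node, it gives the probability of folding within $T$ steps and the mean escape time truncated at $T$ with expected error at most $\varepsilon$. A variant with $\exp(O(\delta^{-2}\log^2(dT/\delta\varepsilon)))$ nodes reproduces the law of whole $T$-step pathways from any prescribed conformation. In contrast, for small $\delta$, independent uniform nodes give wrong folding probabilities unless their number is exponential in $d$. The squared logarithm is necessary: if $d\ge1/\varepsilon$ and $\varepsilon$ is below a fixed power of $\delta$, a roadmap whose one-step predictions have error $\varepsilon$ under its own stationary distribution needs $\exp(\Omega(\delta^{-2}\log^2(1/\varepsilon)))$ nodes. These results concern the size of a roadmap at fixed $\delta$. They do not give a serial speed-up over MC simulation.

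**Key words:** stochastic roadmap, Monte Carlo simulation, probability of folding, escape time, curse of dimensionality.

## 1 Introduction

Folding probabilities and ligand escape times are averages over many pathways. Apaydın et al. [ABG+03] proposed to compute them by sampling conformations once, joining them into a Markov chain called a roadmap, and solving linear equations on that chain. The energy is evaluated once per node, all evaluations can be made at the same time, and an answer is obtained at every node. They proved that the roadmap approximates the Boltzmann distribution with a number of nodes that has no explicit dependence on the dimension and requires no smoothness of the energy. Two gaps remained:

- The theorem concerns equilibrium, whereas the quantities of interest are kinetic.
- For kinetics, each node needs neighbors about one MC step away. Independent uniform samples supply them only when their number is exponential in the dimension. The authors named sampling for larger molecules as their main algorithmic question.

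In this paper we show that, for a fixed step size and a finite horizon, a different way of sampling removes the dependence on dimension for every energy function. The nodes are still uniformly distributed and still chosen before the energy is known. They are no longer independent.

We draw a small library of random maps of conformation space, each of which acts on any given conformation as an MC proposal. An MC run is then a composition of the maps that were accepted. We design the maps so that a composition of logarithmically many of them forgets its input, *whatever pathway the molecule follows*. The current conformation is therefore determined by the last few accepted maps, even if the molecule stays in one energy well for the whole run. The nodes of the roadmap are the short words in the library, and an edge shifts a word by one letter.

Theorem 1 shows that this roadmap reproduces whole pathways, with size quasi-polynomial in $d$, $T$ and $1/\varepsilon$ for fixed $\delta$. Theorem 2 removes $d$ altogether for the quantities that first-step analysis computes. Three lower bounds complete the picture. Independent uniform nodes must be exponentially numerous (Theorem 3). In high dimension, accurate one-step predictions at stationarity need a superpolynomial size in $1/\varepsilon$, and our construction attains the best exponent up to a constant (Theorem 4). Any method that chooses its conformations in advance needs $T^{\Omega(1/\delta^2)}$ of them when $d$ and $T$ are large (Theorem 5).

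The scope should be kept in mind. We treat Gaussian moves of all the angles at once. Our bounds are exponential in $d$ when $\delta$ is of order $d^{-1/2}$, as stiff energy functions may require. Our constants are far from practical. The roadmap also does not satisfy detailed balance, so the guarantees stop at the horizon $T$.

Earlier error bounds for graphs on independent samples assume smoothness and need sample sizes exponential in the intrinsic dimension [WR21, SEC23]. Rust's random grids [Rus97] depend on a bound for the transition density, which here is exponential in $d$. Other guarantees assume a few governing variables [WM26], or start from a chain whose states can be enumerated [CW24, FL25]. Trajectory trees [KMN99] and pre-fetching [Bro06] need no such assumptions, but to cover $T$ steps for an unknown energy they use about $2^T$ conformations. We reduce this to quasi-polynomial in $T$. To our knowledge, no earlier roadmap for arbitrary energies is subexponential in both $d$ and $T$. Recent work on parallel energy evaluation [PZ26] has the different aim of designing faster samplers.

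Several ingredients are borrowed. Coalescing random maps underlie coupling from the past [PW96], and randomly shifted grids were used to make moves coalesce by Neal [Nea99] and Wilson [Wil00]. There the simulated chains themselves must coalesce, which takes about the mixing time or longer. Here only the proposal maps do. Independence proposals, which can all be evaluated in advance [JRS11], are the case of memory one. Short memory also gives quasi-polynomial algorithms in partially observed control [GMR23]. Our dimension reduction uses the signed hashing of [CCF02], and Theorem 4 resembles Sağlam's bound for Hamming distance [Sağ18].

Section 2 fixes the model. Section 3 constructs the roadmaps, and Section 4 explains how to query them. Section 5 gives the lower bounds, and Section 6 lists open questions. The proofs are in the appendices.

## 2 Preliminaries

### 2.1 Molecular modeling

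A conformation is a vector of $d$ torsion angles measured in full turns. The conformation space is $\mathcal C=(\mathbb R/\mathbb Z)^d$, with uniform probability measure $\nu$. Norms $\|\cdot\|_p$ refer to $\nu$.

An *energy function* is any measurable $E:\mathcal C\to(-\infty,\infty]$, in units of the thermal energy. The value $\infty$ represents a steric clash.

Throughout, $T\ge1$ is an integer and $0<\delta,\varepsilon\le1/2$. The letters $c$ and $C$ denote positive absolute constants.

### 2.2 Monte Carlo simulation

From a conformation $x$, MC simulation proposes $y=x+\delta\xi$, where $\xi$ is standard normal in $\mathbb R^d$. It draws a standard exponential variable $W$ and accepts the proposal if

$$E(y)\le E(x)+W. \tag{1}$$

Otherwise it stays at $x$. We write $\alpha(x,y)$ for the acceptance probability. When $E(x)$ is finite, this is the Metropolis value $\min(1,e^{E(x)-E(y)})$.

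The increment of one angle has density

$$\kappa(y)=\sum_{m\in\mathbb Z}\lambda^{m^2}e^{2\pi imy},\qquad \lambda=e^{-2\pi^2\delta^2}.$$

### 2.3 Smoothing by a proposal

Let $Kf(x)=\mathbb E f(x+\delta\xi)$. Hypercontractivity of the heat semigroup on the circle [Wei80] passes to products. In every dimension it gives

$$\|Kf\|_2\le\|f\|_{1+\lambda^2}. \tag{2}$$

We also use the elementary bound $(1-\lambda^2)/(1+\lambda^2)=\tanh(2\pi^2\delta^2)\ge\delta^2$.

## 3 Shift-register roadmaps

### 3.1 Moves that forget

Put

$$J=\lceil\delta^{-2}\rceil,\qquad \eta=e^{-4/\delta^2},\qquad S(y)=\frac1J\sum_{j=0}^{J-1}\kappa(y+j/J).$$

The function $S$ has period $1/J$, and $|S-1|\le\eta$ (Appendix A). Divide the circle into the $J$ arcs $[j/J,(j+1)/J)$.

To define a random map $\varphi$ of the circle, draw the following independently: $u$ uniform in $[0,1/J)$, a standard normal $\xi$, and $V,U_0,\dots,U_{J-1}$ uniform in $[0,1]$. For $y$ in arc $j$:

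- If $V\le S(u-y)/(1+\eta)$, use $U_j$ to choose $\varphi(y)$ from the grid $u+\mathbb Z/J$. The grid point $g$ has probability $\kappa(g-y)/(J\,S(u-y))$.
- Otherwise set $\varphi(y)=y+\delta\xi$.

The second case is rare. It makes the distribution of the step exactly Gaussian.

**Lemma 1.** *(a) For each $y$, the point $\varphi(y)$ has density $\kappa(\cdot-y)$.*

*(b) Let $y_0,\dots,y_n$ be any points of the circle. Let $\varphi_1,\dots,\varphi_n$ be independent copies of $\varphi$, with $\varphi_t$ conditioned on $\varphi_t(y_{t-1})=y_t$. Then for every $y$,*

$$\Pr[\varphi_n\circ\dots\circ\varphi_1(y)\ne y_n]\le\delta^{-1}e^{-\delta^2n/50}.$$

*Proof:* See Appendix A.

Part (b) is uniform in the pathway $y_0,\dots,y_n$. An energy function can favor very unusual pathways, but it cannot prevent the maps from forgetting.

A *move* is a map $\Phi:\mathcal C\to\mathcal C$ that applies independent copies of $\varphi$ to the $d$ angles.

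### 3.2 Roadmap construction

Set

$$n=\left\lceil\frac{50}{\delta^2}\log\frac{8dT}{\delta\varepsilon^2}\right\rceil,\qquad q=\left\lceil\frac{8T(n+T)}{\varepsilon^2}\right\rceil. \tag{3}$$

For each *letter* $a\in\{1,\dots,q\}$, draw a move $\Phi_a$ and a uniform conformation $b_a$, all independently. These form the *library*.

The nodes are the words $w=a_1\dots a_n$ of $n$ distinct letters. The conformation of $w$ is

$$x_w=\Phi_{a_n}\circ\dots\circ\Phi_{a_1}(b_{a_1}).$$

By Lemma 1(a), each $x_w$ is uniform on $\mathcal C$. For each letter $a$ not in $w$, there is an edge from $w$ to $w'=a_2\dots a_na$, with probability

$$P_{ww'}=\frac{\alpha(x_w,x_{w'})}{q-n}. \tag{4}$$

The remaining probability is a self-transition. Thus a walk chooses an outgoing edge uniformly and applies the Metropolis criterion, as in [ABG+03]. All in-degrees and out-degrees equal $q-n$, so the uniform distribution on the nodes is stationary when $E=0$.

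To start from a prescribed conformation $x$, add the words $a_1\dots a_j$ of distinct letters with $0\le j<n$, and give them the conformations $\Phi_{a_j}\circ\dots\circ\Phi_{a_1}(x)$. From such a word, the walk proposes to append a uniformly chosen unused letter and applies (1). We call the empty word the *root*. The roadmap then has at most $2q^n$ nodes.

### 3.3 Relationship with Monte Carlo simulation

**Theorem 1.** *The roadmap has $N$ nodes, where*

$$\log N\le C\delta^{-2}\log^2(dT/\delta\varepsilon).$$

*Fix any energy function. Let $v$ be the root or any word of length $n$.*

*(a) The first $T$ steps of the walk from $v$ on the random roadmap can be coupled with an MC run from $x_v$ so that the two sequences of conformations are identical with probability at least $1-\varepsilon^2$.*

*(b) Fix a measurable function $\Psi:\mathcal C^{T+1}\to[0,1]$ of the pathway. Let $\widehat\Psi(v)$ be its mean over walks from $v$ on the roadmap that was drawn, and let $\overline\Psi(x)$ be its mean over MC runs from $x$. Then*

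$$\mathbb E\big(\widehat\Psi(v)-\overline\Psi(x_v)\big)^2\le\varepsilon^2 .$$

*Proof:* See Appendix B.

Here and below, the energy and the observable are fixed independently of the random roadmap, and errors are averaged over its construction.

Part (a) says that one parallel round of energy evaluations suffices to generate a whole MC run. Part (b) says that a single roadmap, with no averaging over roadmaps, gives the right ensemble average with high probability.

### 3.4 Removing the dimension

To eliminate $d$, we make the angles turn together in $R$ random groups. Choose independent uniform labels $h(i)\in\{1,\dots,R\}$, independent uniform signs $\sigma_i$, and a uniform $x_*\in\mathcal C$. Define

$$\iota(z)=x_*+Gz,\qquad (Gz)_i=\sigma_iz_{h(i)},\qquad z\in(\mathbb R/\mathbb Z)^R .$$

Build the roadmap of Section 3.2 in dimension $R$, with accuracy $\varepsilon/2$ and without a root, and map its nodes into $\mathcal C$ by $\iota$. We call the result the *tied roadmap*. Each of its nodes is uniform on $\mathcal C$.

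A tied step predicts the next value of a fixed observable well from most conformations. The danger is that the energy steers the walk toward the exceptional ones. The next lemma limits how far it can do so.

**Lemma 2.** *In any dimension and for any energy function, let $u_t$ be the density at step $t$ of an MC run started from $\nu$. Then $\|u_t\|_2\le(T+1)^{1/\delta^2}$ for $t\le T$. If $\sup E-\inf E\le H$, then also $u_t\le e^H$.*

*Proof:* See Appendix C.

For a measurable set $B\subseteq\mathcal C$, let $\tau_B$ be the first step at which the run $X_0,X_1,\dots$ is in $B$. For measurable $f:\mathcal C\to[0,1]$, put

$$f_t(x)=\mathbb E_xf(X_{t\wedge\tau_B}).$$

Let $\widehat f_t(v)$ be the same quantity for the walk on the roadmap.

**Theorem 2.** *Let $L=\log(T/\delta\varepsilon)$. For a suitable $R$ that does not depend on $d$, the tied roadmap has*

$$\log N\le C\delta^{-4}L^2 .$$

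*For every energy function, every $B$ and $f$, every $t\le T$ and every node $v$,*

$$\mathbb E\,\big|\widehat f_t(v)-f_t(x_v)\big|\le\varepsilon .$$

*If the guarantee is needed only for energies with $\sup E-\inf E\le H$, then $\log N\le C\delta^{-2}(H+L)L$ suffices.*

*Proof:* See Appendix C.

## 4 Roadmap query

The values $\widehat f_t$ are obtained at all nodes by first-step analysis. Start from $\widehat f_0(v)=f(x_v)$, keep the values at nodes in $B$ fixed, and elsewhere iterate

$$\widehat f_{t+1}(v)=\sum_wP_{vw}\widehat f_t(w). \tag{5}$$

### 4.1 Probability of folding

Let $\mathcal F$ and $\mathcal U$ be disjoint folded and unfolded sets, and take $B=\mathcal F\cup\mathcal U$. With $f=1_{\mathcal F}$, Theorem 2 gives the probability of folding within $T$ steps with expected error at most $\varepsilon$.

The limit of (5) is the roadmap's untruncated value $\widehat P_{\rm fold}$. Let $g=1_{\mathcal U}$. Then $f_T\le P_{\rm fold}\le1-g_T$, and the same inequalities hold on the roadmap. Since $1-f_T-g_T$ is the probability of not being absorbed by step $T$,

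$$\mathbb E\big|\widehat P_{\rm fold}(v)-P_{\rm fold}(x_v)\big|\le2\varepsilon+\Pr\nolimits_\nu[\tau_B>T]. \tag{6}$$

### 4.2 Escape time

Let $A$ be the funnel of a binding site. Take $B=\mathcal C\setminus A$ and $f=1_A$. Then

$$\mathbb E_x\min(\tau_B,T)=\sum_{t<T}f_t(x).$$

Building the roadmap with accuracy $\varepsilon/T$ changes only the constant in the bound on $\log N$. The truncated mean escape time then has expected error at most $\varepsilon$ steps.

### 4.3 Prescribed conformations and pathway properties

With the rooted roadmap of Theorem 1, both estimates hold at any prescribed conformation, such as a bound ligand pose. The last term of (6) then refers to runs from that conformation.

Theorem 1(b) also covers properties that depend on the history of the run. An example raised in [ABG+03] is the order in which secondary structure elements form, here within the first $T$ steps.

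## 5 Lower bounds on roadmap size

### 5.1 Independent sampling

Take $E=0$. For each angle $i$, let $\mathcal F_i=\{x_i\in[0,\frac14)\}$ and $\mathcal U_i=\{x_i\in[\frac12,\frac34)\}$. Let $p_i$ and $\widehat p_i$ be the probabilities of reaching $\mathcal F_i$ before $\mathcal U_i$ in MC simulation and on a roadmap.

**Theorem 3.** *Let $\delta$ be below a small absolute constant. Draw $N\le e^{cd}$ independent nodes, each from a density bounded by $e^{cd}$. With probability at least $1-Ce^{-cd}$, every Markov chain on these nodes satisfies, at every node $v$,*

$$\frac1d\sum_{i=1}^d|\widehat p_i(v)-p_i(x_v)|\ge\frac1{10}.$$

*Proof:* See Appendix D.

No choice of metric, neighbors or edge probabilities made before the query can repair such a roadmap. For the same queries a horizon of order $\delta^{-2}$ suffices. By (6), a tied roadmap whose size depends only on $\delta$ answers them with expected error $1/100$.

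### 5.2 Dependence on the accuracy

**Theorem 4.** *Let $E=0$ and $\gamma=\varepsilon+1/d\le\delta^C$. Consider any random Markov chain on $N$ nodes with conformations $x_v$, together with a stationary distribution $p$ of that chain. Suppose that for each measurable $f:\mathcal C\to[0,1]$,*

$$\mathbb E\sum_vp(v)\Big|\sum_wP_{vw}f(x_w)-Kf(x_v)\Big|\le\varepsilon. \tag{7}$$

*Then $\log N\ge c\,\delta^{-2}\log^2(1/\gamma)$.*

*Proof:* See Appendix E.

The tied roadmap satisfies (7) with $p$ uniform. Hence, for $d\ge1/\varepsilon\ge\delta^{-C}$, the smallest roadmap satisfying (7) has

$$\log N=\Theta\big(\delta^{-2}\log^2(1/\varepsilon)\big).$$

By Theorem 2, the same order of $\log N$ serves all horizons and energies for which $T$ and $e^H$ are polynomial in $1/\varepsilon$. The equilibrium theorem of [ABG+03] needs only polynomially many nodes in $1/\varepsilon$. In the sense of (7), it has no kinetic counterpart that is both polynomial and dimension-free.

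### 5.3 Dependence on the horizon

**Theorem 5.** *Let $T\ge\delta^{-C}$ and $d\ge\delta^{-2}\log T$. Suppose a method is given a uniform starting conformation and chooses $N$ conformations, possibly at random. Only then does it receive their energies and a target set $\mathcal F$. If, for every $E$ and $\mathcal F$, it estimates the probability of reaching $\mathcal F$ within $T$ steps with expected error at most $1/4$, then $N\ge T^{c/\delta^2}$.*

*Proof:* See Appendix F.

The factor $\delta^{-2}$ in the exponent is therefore a cost of choosing the conformations in advance, whatever computation follows.

## 6 Conclusion and future work

For Gaussian moves of fixed size on torsion angles, a roadmap chosen before the energy is known can give finite-horizon folding probabilities and escape times with a number of nodes independent of the dimension. No assumption on the energy is needed. Independent uniform sampling cannot do this, and the quasi-polynomial dependence on the accuracy cannot be avoided in the sense of Theorem 4.

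Several questions remain. At constant accuracy and fixed $\delta$, our bounds on $\log N$ are of order $\log T$ from below and $\log^2T$ from above. For unbounded energies and unbounded $d$, we do not know whether $\delta^{-4}$ can be replaced by $\delta^{-2}$. A reversible roadmap of similar size would restore the exact Boltzmann weights. Finally, Theorem 5 shows that a roadmap with fewer than $T$ nodes must, for small $\delta$ and arbitrary energies, use the energy to place them. It would be useful to know how much a few rounds of adaptive sampling can save.

## A Proof of Lemma 1

Since $\delta^2J\ge1$ and $\delta\le1/2$,

$$\sum_{|m|\ge J/2}\lambda^{m^2}\le\frac{2e^{-\pi^2/(2\delta^2)}}{1-e^{-2\pi^2}}\le\eta. \tag{8}$$

The Fourier series of $S$ consists of the terms of $\kappa$ with $m$ divisible by $J$. Hence $|S-1|\le\eta$ and $S$ has mean 1.

**Part (a).** The shift $u$ has density $J$. The first case in the definition of $\varphi$ therefore contributes, at $y'$, the density

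$$J\cdot\frac{S(y'-y)}{1+\eta}\cdot\frac{\kappa(y'-y)}{J\,S(y'-y)}=\frac{\kappa(y'-y)}{1+\eta}.$$

The second case has probability $\eta/(1+\eta)$ and contributes the rest of $\kappa(y'-y)$.

**Part (b).** Call $\varphi$ *regular* if $V\le(1-\eta)/(1+\eta)$. A regular map sends every point to its grid. The calculation above gives

$$\Pr[\varphi\text{ regular}\mid\varphi(y)=y']=\frac{1-\eta}{(1+\eta)S(y'-y)}\ge1-3\eta.$$

Given regularity and $\varphi(y)=y'$, the grid is $y'+\mathbb Z/J$. The variables $U_j$ of the arcs not containing $y$ remain independent and uniform.

Consider a block of $s+1$ consecutive maps, where $s=\lceil48\delta^{-2}\log(1/\delta)\rceil$. Condition on all of them being regular, and follow an arbitrary second point through the block.

After the first map, the second point is at $y_t+D_t/J$ for some $D_t\in\mathbb Z_J$. Once $D_t=0$, the points stay together. While $D_{t-1}\ne0$, they lie in different arcs, so $D_t-D_{t-1}$ has distribution

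$$\mu_t(j)=\frac{\kappa(z+j/J)}{J\,S(z)},\qquad z=y_t-y_{t-1}.$$

Index the frequencies of $\mathbb Z_J$ by $-J/2<l\le J/2$. Convolution with $\mu_t$ has multipliers

$$\widehat\mu_t(l)=S(z)^{-1}\sum_{m\equiv l}\lambda^{m^2}e^{2\pi imz}.$$

For $l\ne0$, (8) gives $|\widehat\mu_t(l)|\le(\lambda^{l^2}+\eta)/(1-\eta)$. Since $4\eta\le1-\lambda$, we have $1-|\widehat\mu_t(l)|^2\ge(1-\lambda^{l^2})/2$. Using $(1-e^{-x})^{-1}\le1+1/x$,

$$Z:=\sum_{l\ne0}\frac1{1-|\widehat\mu_t(l)|^2}\le2\sum_{l\ne0}\Big(1+\frac1{2\pi^2\delta^2l^2}\Big)\le\frac3{\delta^2}.$$

Let $g$ be a function on $\mathbb Z_J$ with $g(0)=0$. Write $\widehat g$ for its unitary Fourier transform and $|g|$ for its Euclidean norm. Put

$$Q=|g|^2-|\mu_t*g|^2=\sum_{l\ne0}(1-|\widehat\mu_t(l)|^2)\,|\widehat g(l)|^2 .$$

Then $\sum_{l\ne0}|\widehat g(l)|^2\le ZQ$. Also $\widehat g(0)=-\sum_{l\ne0}\widehat g(l)$, so $|\widehat g(0)|^2\le ZQ$ by Cauchy–Schwarz. It follows that

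$$|\mu_t*g|^2\le(1-\delta^2/6)\,|g|^2.$$

The distribution of $D_t$ on $\mathbb Z_J\setminus\{0\}$ evolves by convolving with $\mu_t$ and deleting the mass at 0. After $s$ such steps its total mass is at most

$$\sqrt J\,e^{-\delta^2s/12}\le2\delta^3\le\delta/2.$$

We have $s+1\le50\delta^{-2}\log(1/\delta)$. The probability that the block contains an irregular map is at most $3\eta(s+1)\le\delta/2$. So each block fails to merge the points with probability at most $\delta$, whatever happened before it. The probability that all complete blocks fail is at most

$$\delta^{\lfloor n/(s+1)\rfloor}\le\delta^{-1}e^{-\delta^2n/50}.\qquad\square$$

## B Proof of Theorem 1

The size bound follows from (3) and $N\le2q^n$.

**Two walks.** Run two walks from $v$ that are independent given the library. At step $t$, a walk draws a uniform letter $\ell_t$ and an exponential variable $W_t$. If $\ell_t$ occurs in its current word, the letter is replaced by a uniform one that does not. The walk proposes the corresponding neighbor and applies (1) with $W_t$.

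Let $\mathcal D$ be the event that the $2T$ letters first drawn are distinct and do not occur in $v$. This event is independent of the library, and

$$\Pr[\mathcal D^c]\le2T(n+T)/q\le\varepsilon^2/4.$$

**Their shadows.** Condition on letters for which $\mathcal D$ holds. To each walk attach a *shadow*. It starts at $X_0=x_v$, proposes $Y_t=\Phi_{\ell_t}(X_{t-1})$ at step $t$, and applies (1) with the same $W_t$.

Every proposal uses a fresh move. By Lemma 1(a), the two shadows are independent MC runs given $x_v$. Outside $\mathcal D$, define the shadows to be any two such runs.

Consider one shadow on $\mathcal D$. Write down $v$, then the letters that the shadow accepted before step $t$, and then $\ell_t$. Let $w_t$ be the last $n$ of these letters, or all of them if there are fewer. If

$$x_{w_t}=Y_t\quad\text{for all }t\le T, \tag{9}$$

then by induction the walk and its shadow make the same proposals and the same decisions. When $w_t$ has fewer than $n$ letters, its equation in (9) holds by definition.

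**Forgetting.** Condition further on all the $W_t$ and $Y_t$ of this shadow. If $v=a_1\dots a_n$, condition also on $b_{a_1}$ and its $n$ successive images under the moves of $v$.

Each move involved has now been evaluated at exactly one conformation, and that conformation was determined by information revealed earlier. Conditionally, therefore, these moves and their coordinate maps are independent, each conditioned on its one revealed value.

The word $w_t$ is now fixed. If it has length $n$, its moves carry a known sequence of $n+1$ conformations, ending at $Y_t$, each to the next. The conformation $x_{w_t}$ is the image under the same moves of $b_a$, where $a$ is the first letter of $w_t$. This $b_a$ has not been revealed and is independent of the moves. Lemma 1(b) therefore applies to each angle.

A union bound over angles, steps and the two shadows shows that (9) fails with probability at most

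$$2Td\,\delta^{-1}e^{-\delta^2n/50}\le\varepsilon^2/4.$$

Both walks thus equal their shadows with probability at least $1-\varepsilon^2/2$. This proves (a).

**A single roadmap.** Let $\Gamma,\Gamma'$ be the pathways of the two walks. They are independent given the library, so

$$\mathbb E\big(\widehat\Psi(v)-\overline\Psi(x_v)\big)^2=\mathbb E\big[(\Psi(\Gamma)-\overline\Psi(x_v))(\Psi(\Gamma')-\overline\Psi(x_v))\big].$$

The product lies in $[-1,1]$. Its mean is zero when the walks are replaced by their shadows. The right side is therefore at most $\varepsilon^2$. $\square$

## C Proofs of Lemma 2 and Theorem 2

### Proof of Lemma 2

The conformation at step $t$ is either the initial one or one of the first $t$ proposals. Hence

$$u_t\le1+\sum_{s<t}Ku_s .$$

In particular, $M=\max_{t\le T}\|u_t\|_2$ is finite, and $M\ge1$. By (2), Hölder's inequality and $\|u_s\|_1=1$,

$$\|Ku_s\|_2\le\|u_s\|_{1+\lambda^2}\le\|u_s\|_2^{2\lambda^2/(1+\lambda^2)}\le M^{1-\delta^2}.$$

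Thus $M\le(T+1)M^{1-\delta^2}$, which is the first claim.

If $E$ is bounded, detailed balance shows that the supremum of $u_te^E$ does not increase with $t$. So $u_t\le e^{\sup E-\inf E}$. $\square$

### One tied step

Let $K_Gf(x)=\mathbb Ef(x+\delta G\xi)$, with $\xi$ standard normal in $\mathbb R^R$. Let $P$ and $P_G$ be the Metropolis transition operators on $\mathcal C$ with proposals $K$ and $K_G$.

**Lemma 3.** *For $R\ge2$, every energy function and every fixed $f:\mathcal C\to[0,1]$,*

$$\mathbb E_G\|(P_G-P)f\|_2\le\frac{C\log R}{\delta^2\sqrt R}.$$

*Proof:* Put $\Delta=K_G-K$. This operator multiplies the Fourier mode $m\in\mathbb Z^d\setminus\{0\}$ by $\lambda^Y-\lambda^y$, where $y=|m|^2$ and

$$Y=|G^{\mathsf T}m|^2=y+\sum_{i\ne j}\sigma_i\sigma_j1_{h(i)=h(j)}m_im_j .$$

We have $\mathbb E(Y-y)^2\le2y^2/R$. Also $|\lambda^Y-\lambda^y|\le|Y-y|/y$. This follows from convexity when $Y<y$, and from $xe^{-x}\le1$ when $Y>y$. By Parseval's identity, every fixed $g$ satisfies

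$$\mathbb E_G\|\Delta g\|_2^2\le(2/R)\|g\|_2^2. \tag{10}$$

By (1), with $e=E(x)+W$,

$$(P_G-P)f(x)=\mathbb E_W\big[\Delta(f1_{E\le e})(x)-f(x)\,\Delta(1_{E\le e})(x)\big].$$

It therefore suffices to bound $\sup_e|\Delta(g1_{E\le e})|$ for a fixed $0\le g\le1$. We use the dyadic argument of Rademacher and Menshov.

Order the conformations by energy, breaking ties by the first angle. Every remaining tie has measure zero. So we can cut this order into $k=2^r$ consecutive parts $A_1,\dots,A_k$ of measure $1/k$. Put $C_j=A_1\cup\dots\cup A_j$.

Every sublevel set of $E$ lies between some $C_{j-1}$ and $C_j$. Since $K$ and $K_G$ preserve order,

$$\sup_e|\Delta(g1_{E\le e})|\le\max_j|\Delta(g1_{C_j})|+\max_jK1_{A_j}.$$

Each $C_j$ is a union of dyadic blocks of parts, with at most one block of each of the $r+1$ sizes. The blocks $I$ of a given size are disjoint. By Cauchy–Schwarz and (10),

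$$\mathbb E_G\Big\|\max_j|\Delta(g1_{C_j})|\Big\|_2^2\le(r+1)\sum_I\mathbb E_G\|\Delta(g1_I)\|_2^2\le\frac{2(r+1)^2}R .$$

By (2),

$$\Big\|\max_jK1_{A_j}\Big\|_2^2\le\sum_j\|K1_{A_j}\|_2^2\le k^{1-2/(1+\lambda^2)}\le k^{-\delta^2}.$$

Taking $r=\lceil\delta^{-2}\log_2R\rceil$ proves the lemma. $\square$

### Proof of Theorem 2

Let $f_t^G$ be the analogue of $f_t$ for the chain $P_G$. On the image of $\iota$, this chain is the image of MC simulation in dimension $R$ with energy $E\circ\iota$. Theorem 1, applied conditionally on $\iota$, gives

$$\mathbb E|\widehat f_t(v)-f_t^G(x_v)|\le\varepsilon/2.$$

The conformation $x_v$ is uniform and independent of $G$. It remains to show that $\mathbb E_G\|f_t^G-f_t\|_1\le\varepsilon/2$.

On $B$ the two functions agree. Outside $B$,

$$f_{s+1}^G-f_{s+1}=P_G(f_s^G-f_s)+(P_G-P)f_s .$$

By induction,

$$|f_t^G-f_t|\le\sum_{s<t}P_G^{\,t-1-s}\,|(P_G-P)f_s|. \tag{11}$$

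Let $M=(T+1)^{1/\delta^2}$. In the bounded case, let $M$ be the smaller of this number and $e^H$. Apply Lemma 2 in dimension $R$ to the energy $E\circ\iota$. For $j\le T$ and $g\ge0$ it gives

$$\int P_G^jg\,d\nu=\mathbb E_{x_*}\int u_j(z)\,g(\iota(z))\,dz\le M\,\mathbb E_{x_*}\|g\circ\iota\|_2\le M\|g\|_2 .$$

This holds for each $G$, so $g$ may depend on $G$. The functions $f_s$ do not depend on $G$. Lemma 3 and (11) therefore give

$$\mathbb E_G\|f_t^G-f_t\|_1\le\frac{CTM\log R}{\delta^2\sqrt R}.$$

This is at most $\varepsilon/2$ for some $R$ with $\log R\le C(\log M+L)$. By (3), we then have $n\le C\delta^{-2}(\log M+L)$ and $\log q\le CL$. Both size bounds follow from $N\le q^n$. $\square$

## D Proof of Theorem 3

Write $p_i(x)=p(x_i)$. Define $\omega=1$ on $[\frac14,\frac38)\cup[\frac78,1)$, $\omega=-1$ on $[\frac38,\frac12)\cup[\frac34,\frac78)$, and $\omega=0$ elsewhere.

As $\delta\to0$, Donsker's theorem shows that $p$ tends to the linear interpolation of its boundary values on each of the two free arcs. Thus $\int\omega p\to1/8$. Take $\delta$ small enough that $\int\omega p\ge0.12$.

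For distinct nodes $v_0,\dots,v_k$ with $k\le10$, consider the first of $v_1,\dots,v_k$ that lies in $\mathcal F_i\cup\mathcal U_i$. Set $\chi_i=1$ if it exists and lies in $\mathcal F_i$, and $\chi_i=0$ otherwise. Set $\beta_i=1$ if it does not exist and $k=10$, and $\beta_i=0$ otherwise. Write $\omega_i$ for the value of $\omega$ at the $i$-th angle of $v_0$.

For uniform nodes, the triples $(\omega_i\chi_i,\ \beta_i,\ \omega_ip_i(x_{v_0}))$ are independent over $i$. Their means are $0$, at most $2^{-10}$, and at least $0.12$. By Hoeffding's inequality, their three averages over $i$ are within $0.005$ of these means except with probability $6e^{-d/80000}$.

The permitted densities multiply this probability by at most $e^{11cd}$, and there are at most $11N^{11}$ sequences. For small $c$, the bounds therefore hold for all sequences with probability at least $1-Ce^{-cd}$.

On this event, take any infinite walk from $v_0$. List the other nodes that it visits in order of first visit, stopping after ten. If $\omega_i\ne0$ and $\beta_i=0$, the walk reaches $\mathcal F_i$ before $\mathcal U_i$ exactly when $\chi_i=1$. Averaging over the walks of any Markov chain gives

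$$\frac1d\sum_i\omega_i\,\widehat p_i(v_0)\le0.011,\qquad\text{whereas}\qquad\frac1d\sum_i\omega_i\,p_i(x_{v_0})\ge0.115 .$$

Since $|\omega_i|\le1$, the theorem follows. $\square$

## E Proof of Theorem 4

We show that the current node must carry about $\log(1/\gamma)$ units of information on each of the last $\delta^{-2}\log(1/\gamma)$ steps, up to constants.

Put $\theta=(16\varepsilon+1/d)^{1/4}$. If the exponent $C$ in the hypothesis is large, then $\theta$ is as small as we need and $1-\lambda\ge2\theta^{1/4}$.

Let $V_0,V_1,\dots$ be the stationary walk. Let $\psi_t\in\mathbb C^d$ be the unit vector with entries $d^{-1/2}e^{2\pi ix_j}$, where $x$ is the conformation of $V_t$. Define

$$m_t=\mathbb E[\psi_t\mid V_{t-1}],\qquad e_t=m_t-\lambda\psi_{t-1},\qquad\zeta_t=\psi_t-m_t,$$

$$A_t=\mathbb E[\psi_t\psi_t^*\mid V_{t-1}]-\lambda^2\psi_{t-1}\psi_{t-1}^* .$$

**Each step is spread over many directions.** Apply (7) to the rescaled real and imaginary parts of a Fourier mode. The error for that mode has mean at most $4\varepsilon$ and modulus at most 2, so its mean square is at most $8\varepsilon$.

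The operator $K$ multiplies $e^{2\pi ix_j}$ by $\lambda$, and $e^{2\pi i(x_j-x_k)}$ by $\lambda^2$ for $j\ne k$. The diagonal of $A_t$ contributes at most $1/d$ to its squared Frobenius norm. Hence

$$\mathbb E|e_t|^2+\mathbb E\|A_t\|_F^2\le\theta^4.$$

Fix a realization of the roadmap for which this holds. From now on only the walk is random.

The conditional covariance of $\zeta_t$ given $V_{t-1}$ is $A_t+\lambda^2\psi_{t-1}\psi_{t-1}^*-m_tm_t^*$. Its operator norm is at most $\|A_t\|_F+2|e_t|$, which has mean at most $3\theta^2$. Consequently,

$$\mathbb E|\langle\zeta_t,y\rangle|\le4\theta \tag{12}$$

whenever $|y|\le2$ and $y$ is conditionally independent of $V_t$ given $V_{t-1}$.

**Each step remains visible.** Let $k=\lfloor\log(1/\theta)/(8\pi^2\delta^2)\rfloor$, so that $\lambda^k\ge\theta^{1/4}$. For $1\le t\le k$,

$$\psi_k=\lambda^{k-t}\psi_t+\sum_{s=t+1}^k\lambda^{k-s}(\zeta_s+e_s).$$

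We have $\langle\psi_t,\zeta_t\rangle=1-|m_t|^2-\langle\zeta_t,m_t\rangle$. By (12), this differs from $1-\lambda^2$ by at most $6\theta$ in mean. For $s>t$, apply (12) at time $s$ with $y=\zeta_t$ to get $\mathbb E|\langle\zeta_s+e_s,\zeta_t\rangle|\le6\theta$. Therefore

$$\mathbb E\big|\langle\psi_k,\zeta_t\rangle-\lambda^{k-t}(1-\lambda^2)\big|\le\frac{6\theta}{1-\lambda}\le3\theta^{3/4}.$$

Also $\lambda^{k-t}(1-\lambda^2)\ge2\sqrt\theta$. By Markov's inequality, the event $\{|\langle\psi_k,\zeta_t\rangle|\ge\sqrt\theta\}$ has probability at least $1-3\theta^{1/4}\ge1/2$.

**Counting information.** If $V_k$ and $V_t$ were instead drawn independently given $V_{t-1}$, the same event would have probability at most $4\sqrt\theta$, by (12). The relative entropy between these two laws is the conditional mutual information. By the data-processing inequality,

$$I(V_k;V_t\mid V_{t-1})\ge\tfrac12\log\frac1{4\sqrt\theta}-\log2\ge\tfrac18\log\frac1\theta .$$

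By the Markov property, the left side equals $\mathrm H(V_k\mid V_{t-1})-\mathrm H(V_k\mid V_t)$, where $\mathrm H$ is Shannon entropy. Summing over $t$ gives

$$\log N\ge\mathrm H(V_k\mid V_0)\ge\frac k8\log\frac1\theta\ge c\,\delta^{-2}\log^2\frac1\gamma .\qquad\square$$

## F Proof of Theorem 5

We construct a funnel that leads MC simulation into a very small set, and then hide that set by a random translation.

**The funnel.** On the circle, put

$$w(y)=2+\cos2\pi y,\qquad \Theta(y,y')=\frac{w(y)\kappa(y'-y)w(y')}{\int w\,Kw}.$$

The symmetric density $\Theta$ has marginal $\rho=w\,Kw/\int w\,Kw$. As $\lambda$ ranges over $[0,1]$, these marginals form a compact family of positive nonconstant densities. So $c\le\rho\le C$ and $\int\sqrt\rho\le e^{-c}$.

Let $k=\lfloor\delta^{-2}(\log T)/200\rfloor\le d$, and define

$$\rho_j(x)=\prod_{i\le j}\rho(x_i),\qquad\bar\rho=\frac1{k+1}\sum_{j=0}^k\rho_j,\qquad E=-\log\bar\rho,\qquad\mathcal F=\{\rho_k\ge1\}.$$

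Both $\nu(\mathcal F)$ and $\rho_k(\mathcal F^c)$ are at most $\int\sqrt{\rho_k}\le e^{-ck}$. This is below $1/2$ when the exponent $C$ in the hypothesis is large.

**MC simulation finds $\mathcal F$.** Put $\beta=1/(1+T^{-1/2})$ and $g(x)=\mathbb E_x\beta^{\tau_{\mathcal F}}$. Then $g=1$ on $\mathcal F$, and $(I-P)(1-g)=T^{-1/2}g$ outside $\mathcal F$.

Write $K(x,y)$ for the proposal density, $\mu(x,y)=\min(\bar\rho(x),\bar\rho(y))K(x,y)$, and $\nabla g=g(x)-g(y)$. By detailed balance,

$$\iint(\nabla g)^2\mu=2\int(1-g)\,(I-P)(1-g)\,\bar\rho\le2T^{-1/2}. \tag{13}$$

Let $\Theta_j$ be the product density that uses $\Theta$ for the first $j$ angles and $\kappa(y'-y)$ for the others. Its marginal is $\rho_j$.

The density $\Theta$ is within constant factors of $\kappa(y'-y)$. By comparison of Dirichlet forms, its Markov chain has spectral gap at least $c(1-\lambda)\ge c\delta^2$. All the factors are positive semidefinite kernels, so the product chain has the same lower bound on its gap. Using $|\nabla g|\le1$ and Cauchy–Schwarz,

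$$\operatorname{Var}_{\rho_j}g\le\frac C{\delta^2}\iint|\nabla g|\,\Theta_j\le\frac C{\delta^2}\Big(\iint(\nabla g)^2\mu\Big)^{1/2}\Big(\iint\frac{\Theta_j^2}\mu\Big)^{1/2}.$$

We have $1/\mu\le(k+1)(1/\rho_j(x)+1/\rho_j(y))/K(x,y)$. For one angle,

$$\iint\frac{\Theta(y,y')^2}{\rho(y)\kappa(y'-y)}=\int\rho\,\frac{K(w^2)}{(Kw)^2}\le1+40\delta^2,$$

because $w\ge1$ and $w$ is $2\pi$-Lipschitz. Thus

$$\iint\Theta_j^2/\mu\le2(k+1)e^{40\delta^2k}\le2(k+1)T^{1/5}.$$

Together with (13), this gives

$$\operatorname{Var}_{\rho_j}g\le s^2:=C\delta^{-2}\sqrt{k+1}\;T^{-3/20}.$$

Since $\rho_k(\mathcal F)\ge1/2$, the mean of $g$ under $\rho_k$ is at least $1-2s$. Since $\rho_{j+1}\le C\rho_j$, consecutive means differ by at most $Cs$. As $\rho_0=1$,

$$\Pr\nolimits_\nu[\tau_{\mathcal F}\le T]\ge\int g\,d\nu-\beta^T\ge1-C(k+1)s-\beta^T\ge0.9,$$

provided $T$ exceeds a sufficiently large power of $1/\delta$.

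**Hiding $\mathcal F$.** Translate $E$ and $\mathcal F$ by a uniform random vector. Compare this instance with the one obtained by setting the energy to $\infty$ on the translated target. In the second instance, a run that starts outside the target never reaches it.

Except with probability $(N+1)e^{-ck}$, neither the start nor any chosen conformation lies in the target. The method then receives identical information in the two instances. The sum of its two expected errors is therefore at least $0.9-(N+1)e^{-ck}$.

By hypothesis this sum is at most $1/2$. Hence $N+1\ge0.4\,e^{ck}$, which gives the theorem. $\square$
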